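\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\newcommand{\cut}{\mathrm{cut}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{corr}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\title{\bf On near-optimal exact designs for polynomial regression in general spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact D-optimal design is a choice of $k$ points maximizing the determinant of the information matrix of a linear model with $p$ parameters.
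Proportional volume sampling (PVS) guarantees a D-efficiency that falls to about $1/e$ when $k=p$, and for arbitrary regression functions it is NP-hard to get close to $1$.
We prove that this barrier disappears for polynomial and spline models in a fixed number $d$ of factors.
For any polynomial degree, any $k\geq p$ and any finite design space in $\R^d$, a deterministic algorithm reaches efficiency $1-\epsilon$ in polynomial time, with an exponent that depends neither on $\epsilon$ nor on $d$.
The case $k=p$ gives an approximation scheme for Fekete points.
We also show that, once $k\geq(1+\epsilon)p$, every design that cannot be improved by exchanging $r$ points has efficiency at least $1-\epsilon$, where $r$ is independent of the degree and of the design space, finite or not.
Both results come from a locality theorem: whatever the reference measure, the kernel of PVS is close to block diagonal, with blocks of bounded trace.
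Finally, we show that the running time cannot be polynomial in $1/\epsilon$ unless $\mathrm{P}=\mathrm{NP}$, already for weighted regression in the plane.
\end{abstract}

\noindent{\it Keywords:} exact optimal design; volume sampling; Fekete points; Christoffel--Darboux kernel; approximation scheme.

\section{Introduction}
An experimenter who fits a linear model with $p$ parameters, and can afford $k$ runs, has to decide where to place them in a design space $\Omega$.
In many applications, $\Omega$ lies in $\R^d$ for a small $d$, but its shape is dictated by physical constraints \citep{Atkinson}.
It may have curved boundaries or several components, lie on a surface, or be a list of available sites.
The regression functions are usually polynomials or splines.
The number $p$ then grows quickly with the degree or the number of knots, and $k$ is often not much larger than $p$.

This is the regime where the known guarantees are weakest.
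Rounding a convex relaxation by \emph{proportional volume sampling} \citep[PVS;][]{NST} is nearly optimal when $k/p$ is large, but it can lose a constant factor otherwise.
\citet{PB} extended PVS to general design spaces.
They observed on a bivariate polynomial model that even the best of thousands of samples is beaten by the exchange heuristic of \citet{Fedorov}.
They also found that a search heuristic built on PVS copes with complicated shapes, provided that $d$ is small.
This raises a question that worst-case results for arbitrary regression functions do not address: is a bounded number of factors enough to make exact design tractable, whatever the shape of $\Omega$ and the number of parameters?

In this paper, we show that it is, for the D-optimality criterion and up to an arbitrarily small loss of efficiency.
Section~\ref{sec:background} reviews earlier work.
In Section~\ref{sec:local}, we isolate an algebraic property of polynomials and splines, and prove that it forces the kernel of PVS to split into nearly orthogonal pieces of bounded size (Theorem~\ref{th:local}).
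No regularity is required of the design space or of the reference measure.
We deduce that local optima of the multi-point exchange method are nearly global optima (Theorem~\ref{th:exchange}).
Section~\ref{sec:scheme} contains our main result, an efficient polynomial-time approximation scheme valid for every $k\geq p$ (Theorem~\ref{th:scheme}).
It raises the efficiency that can be guaranteed in polynomial time for saturated designs from about $1/e$ to $1-o(1)$.
We also show there that no fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$.

\section{Background and related work}\label{sec:background}

\subsection{Exact designs for linear models}
Let $\Omega$ be a Polish space and let $\phi_1,\dots,\phi_p$ be linearly independent real Borel functions on $\Omega$, with span $V$.
We write $\phi(x)$ for the row vector of their values at $x$.
A design $X$ is a finite multiset of points of $\Omega$.
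Its design matrix $\phi(X)$ has rows $\phi(x)$, $x\in X$, and we set $M(X)=\phi(X)^T\phi(X)$.
For a measure $\nu$, we set $G_\nu=\int\phi(x)^T\phi(x)\,\der\nu(x)$.
Given a prior precision matrix $\Lambda\succeq0$, the D-efficiency of a design with $k\geq p$ points is
\[
\Deff(X)=\left(\frac{\det(M(X)+\Lambda)}{\sup_{|Y|=k}\det(M(Y)+\Lambda)}\right)^{1/p}.
\]
We take $\Lambda=0$ unless stated otherwise.
PVS with $k$ points and reference measure $\nu$ is the law with density proportional to $\det(M(X)+\Lambda)$ with respect to $\nu^{\otimes k}$.

We shall use two standard facts.
First, the determinant is an affine function of the weight of each rank-one term $\phi(x)^T\phi(x)$.
Second, removing $x$ from $X$ multiplies $\det(M(X)+\Lambda)$ by one minus the \emph{leverage} $\phi(x)(M(X)+\Lambda)^{-1}\phi(x)^T$, and the leverages sum to at most $p$.
We call \emph{pruning} the repeated removal of a point of least leverage.
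Pruning from $k+j$ points down to $k\geq p$ points multiplies the determinant by at least
\begin{equation}\label{eq:prune}
\prod_{i=1}^j\Big(1-\frac{p}{k+i}\Big)\geq\max\left\{(1+\rho)^{-j},\ \binom{p+j}{j}^{-1}\right\},\qquad \rho:=\frac{p}{k-p+1}.
\end{equation}

\subsection{The case of arbitrary regression functions}
Rounding a measure of mass $k$ that maximizes $\det G_\nu$ yields an efficiency of at least
\begin{equation}\label{eq:known}
\left(\frac{k!}{(k-p)!\,k^p}\right)^{1/p}\geq\max\Big\{\frac1e,\ \frac{k-p+1}{k}\Big\}.
\end{equation}
This is due to \citet{Nikolov} for $k=p$; see \citet{SX}, \citet{NST} and \citet{LWZ} for general $k$ and for deterministic algorithms.
\citet{DLM} introduced a Bayesian version of PVS, and \citet{PB} proved \eqref{eq:known} for any prior and any Polish space.
For the exchange method, \citet{MSTX} obtained the efficiency $(k-p+1)/k$, which is only $1/p$ when $k=p$.
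On the negative side, some constant efficiency smaller than $1$ is NP-hard to reach \citep{DEFM}.
This holds for polynomials of degree one, when the number of variables is unbounded.

\subsection{The case of polynomial regression}
Let $\Pol_n$ be the space of polynomials of total degree at most $n$ in $d$ variables.
When $V=\Pol_n$ and $k=p$, D-optimal designs are the \emph{Fekete points} of $\Omega$.
In several variables they are known in very few cases, even on a simplex \citep{Bos}.
They are commonly approximated greedily \citep{BDSV}, with a worst-case loss of a factor $p!$ on $|\det\phi(X)|$ \citep{CM}.
The semidefinite hierarchy of \citet{DeCastro} addresses the convex relaxation and not the exact problem.
To our knowledge, no guarantee with a better constant than \eqref{eq:known} was known for polynomial regression on general subsets of the plane when $k/p$ is bounded.

The loss incurred by PVS is real, even with one factor.
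Take trigonometric regression on the circle, $k=p$, and the uniform reference measure, which solves the relaxation.
Dyson's integral \citep{Good} gives $\E[\Deff(X)^p]=(2p)!/(2^pp!\,p^p)\leq\sqrt2\,(2/e)^p$.
Exponentially many samples are thus needed to see an efficiency of $3/4$.

\section{Locality of volume sampling in general spaces}\label{sec:local}
Since $\Omega$ is arbitrary, its Euclidean geometry is of little help.
We express instead the low dimension of the model through products of functions.

\subsection{Definition}
For two spaces of functions $U$ and $V$, let $UV$ be the span of the products $fg$ with $f\in U$ and $g\in V$. Let $V|_S$ be the space of restrictions to $S$.

\begin{defin}\label{def:growth}
Let $C,d\geq1$ be integers. We say that $V$ has growth $(C,d)$ if, for every $\theta\in(0,1]$, there is a finite-dimensional space $U$ of Borel functions on $\Omega$, containing the constants, such that
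\begin{equation}\label{eq:growth}
\dim(UV)\leq e^{\theta}p\qquad\text{and}\qquad\dim V|_S\leq(C/\theta)^d\dim U|_S\quad\text{for all }S\subset\Omega.
\end{equation}
\end{defin}

In words, multiplying by $U$ barely enlarges $V$, although $U$ is a sizeable fraction of $V$ on every subset.
The property survives multiplication of $V$ by a Borel function $w$ without zeros, which accounts for heteroscedastic noise.
It also passes to any subset of $\Omega$ on which the $\phi_i$ remain independent.

\begin{prop}\label{prop:examples}
Let $\Omega\subset\R^d$.
\begin{enumerate}
\item[(i)] For every $n$, the space $V=\Pol_n|_\Omega$ has growth $(d,d)$.
\item[(ii)] Let $\ell\geq1$, and let $V$ be a tensor product of $d$ univariate spaces whose product basis is linearly independent on $\Omega$. Assume that each factor consists either of all polynomials up to some degree, or of all splines of a given degree at most $\ell$ with a given finite set of simple knots. Then $V$ has growth $(3\ell d,d)$.
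\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:examples}. For (i), $U$ consists of the polynomials of degree about $\theta n/d$.
\end{proof}

In (i), the monomials need not be independent on $\Omega$.
This covers mixture models, spherical harmonics on any part of a sphere, and trigonometric regression on any part of a torus, seen as a subset of $\R^{2d}$.

\subsection{A decomposition of the kernel of PVS}
Let $\nu$ be a finite measure such that $V\subset L^2(\nu)$ and $G_\nu$ is nonsingular.
PVS with $k=p$ is the determinantal point process whose kernel is the Christoffel--Darboux kernel $K(x,y)=\phi(x)G_\nu^{-1}\phi(y)^T$. Define
\[
\der\mu(x)=K(x,x)\,\der\nu(x),\qquad\der\chi(x,y)=K(x,y)^2\,\der\nu(x)\,\der\nu(y).
\]
Both measures have mass $p$, and both marginals of $\chi$ equal $\mu$.
Given a partition, we write $x\not\sim y$ when $x$ and $y$ lie in different cells.

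\begin{theo}\label{th:local}
Let $V$ have growth $(C,d)$, let $\eta\in(0,1]$, and set
\[
s(\eta)=\frac{16}{\eta}\left(\frac{400\,Cd^2}{\eta^2}\right)^d.
\]
For every $\nu$ as above, $\Omega$ has a finite Borel partition $(\Omega_c)$ such that
\[
\mu(\Omega_c)\leq s(\eta)\ \text{ for all }c,\qquad\text{and}\qquad\chi(\{(x,y):x\not\sim y\})\leq\eta p.
\]
\end{theo}
\begin{proof}
See Appendix~\ref{app:local}. We cut $\Omega$ according to the signs of random elements of the spaces $U$ of Definition~\ref{def:growth}, for a geometric sequence of values of $\theta$. The first inequality in \eqref{eq:growth} makes the cuts cheap, and the second makes the cells small.
\end{proof}

For a sample $X$ of the process, $\mu(\Omega_c)$ is the mean of $|X\cap\Omega_c|$, while $\chi(x\not\sim y)$ is the sum of the variances of these counts.
There are thus cells holding a bounded number of points on average, whose counts fluctuate much less than Poisson counts.
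Small-scale variance bounds for orthogonal polynomial ensembles were obtained on the line by \citet{BD}, under a strengthened Nevai condition.
\citet{BH} studied the macroscopic scale on the hypercube.
Theorem~\ref{th:local} is an averaged statement, but it reaches the scale of individual points, for every measure and in any dimension.

Several ingredients of the proof are borrowed.
Cutting by polynomials of geometrically increasing degrees comes from \citet{GK}.
We normalize $U$ by a variant of the radial isotropic position of \citet{Barthe} and \citet{Forster}.
We then partition an isotropic embedding at random, in the spirit of \citet{GW} and \citet{LOT}.

We use the theorem in the following discrete form.
Let $\nu=\sum_{i\in I}\nu_i\delta_{x_i}$, where $I$ is finite and points may be repeated.
Then $K_{ij}=\sqrt{\nu_i\nu_j}\,K(x_i,x_j)$ defines an orthogonal projection matrix of rank $p$.

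\begin{corr}\label{cor:discrete}
Let $J\subset I$ with $|J|\geq p$. Under the assumptions of Theorem~\ref{th:local}, $I$ has a partition in which each cell contains at most $s(\eta)|J|/(\eta p)$ elements of $J$, and $\sum_{i\not\sim j}K_{ij}^2\leq3\eta p$, the sum being over ordered pairs.
\end{corr}
\begin{proof}
Take the partition induced by Theorem~\ref{th:local}, and turn each $i\in J$ with $K_{ii}<\eta p/|J|$ into a singleton. As $\sum_jK_{ij}^2=K_{ii}$, this adds at most $2\eta p$ to the sum. The bound on the other cells follows from the bound $s(\eta)$ on their traces.
\end{proof}

\subsection{Locality and the exchange method}
Call a design $X$ \emph{$r$-stable} if $M(X)+\Lambda$ is nonsingular, and its determinant cannot be increased by replacing at most $r$ points of $X$ with as many points of $\Omega$.
Fedorov's method stops at $1$-stable designs.
In this subsection we allow $\Lambda=G_\lambda$ for any finitely supported measure $\lambda$ on $\Omega$.
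This includes $\Lambda=0$, as well as the information from an earlier experiment.

\begin{theo}\label{th:exchange}
For $\epsilon\in(0,1)$, there is an integer $r(\epsilon)\leq(2Cd/\epsilon)^{O(d)}$, depending only on $C$, $d$ and $\epsilon$, with the following property. If $V$ has growth $(C,d)$ and $k-p+1\geq\epsilon p$, then every $r(\epsilon)$-stable design $X$ with $k$ points satisfies $\Deff(X)\geq1-\epsilon$.
\end{theo}
\begin{proof}
See Appendix~\ref{app:exchange}. As in the analysis of geometric local search by \citet{MR} and \citet{CH}, we decompose the union of $X$ and a competitor, and swap one piece at a time. Corollary~\ref{cor:discrete} takes the place of the planar separator theorem.
\end{proof}

Here and below, constants hidden in $O(\cdot)$ are absolute.
The restriction on $k$ can be lifted by working with a few extra points.

\begin{corr}
Let $V$ have growth $(C,d)$, $k\geq p$ and $j=\lfloor\epsilon^2p\rfloor$. Pruning any $r(\epsilon^2)$-stable design with $k+j$ points down to $k$ points gives a design of efficiency at least $1-3\epsilon$.
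\end{corr}
\begin{proof}
Theorem~\ref{th:exchange} applies to the larger design, with $\epsilon^2$ in place of $\epsilon$. By \eqref{eq:prune}, pruning costs a factor of at most $\binom{p+j}{j}=\sum_i\binom pi\binom ji\leq e^{2\sqrt{pj}}\leq e^{2\epsilon p}$. The efficiency is thus at least $(1-\epsilon^2)e^{-2\epsilon}$.
\end{proof}

\section{Turning locality into an approximation scheme}\label{sec:scheme}
Searching through all exchanges of $r$ points takes a time of order $(k|\Omega|)^r$.
We now remove $\epsilon$ and $d$ from the exponent.
In this section $\Lambda=0$.

\subsection{The algorithm}
The input consists of the rational matrix $\phi(\Omega)$ of a finite design space, and of $k$ written in unary. Let $L$ be its length in bits.

\begin{theo}\label{th:scheme}
Let $V$ have growth $(C,d)$. Given also $C$, $d$ and $\epsilon\in(0,1)$, a deterministic algorithm returns, for any $k\geq p$, a design $X$ with $k$ points such that
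\[
\Deff(X)\geq1-\epsilon,\qquad\text{in time}\quad2^{(2Cd/\epsilon)^{O(d)}}L^{O(1)}.
\]
\end{theo}
\begin{proof}
See Appendix~\ref{app:scheme}, and Figure~\ref{fig:algo} for an outline.
\end{proof}

For fixed $C$ and $d$, we may take $\epsilon$ of order $(\log p)^{-c/d}$, with $c>0$ a small absolute constant.
This gives a single polynomial-time algorithm whose efficiency tends to $1$ as $p\to\infty$, uniformly over design spaces and budgets.

The general plan is the classical one of cutting an instance into small pieces and solving each by enumeration \citep{LT}.
The obstacle is that Theorem~\ref{th:local} only controls most points under a given measure, whereas we need to control the points of an unknown optimal design.
We therefore build a short list of decompositions, using the reweighting technique of \citet{Clarkson}, so that every design is well served by one of them.
A second obstacle is that the determinant is unstable near singular matrices.
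We optimize instead a Bayesian criterion with a weak prior, and then trade that prior for a few design points by a derandomized form of Bayesian volume sampling.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
1: Find a reference design $X_0$ with $2p$ points such that $\phi(y)M(X_0)^{-1}\phi(y)^T\leq2$ on $\Omega$.\\[3pt]
2: Give weight $1$ to all points of $\Omega$. For a logarithmic number of rounds, split $X_0$ into small blocks so that most of the weight sits on points that interact with a single block, and double the weights of the other points.\\[3pt]
3: For each round, solve a regularized design problem in each block by enumeration, and share the budget between blocks by dynamic programming. Keep the best design $Z$.\\[3pt]
4: Add to $Z$ a subset of $X_0$ chosen by conditional expectations, and prune down to $k$ points.}}
\caption{Outline of the approximation scheme of Theorem~\ref{th:scheme}.}
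\label{fig:algo}
\end{figure}

\subsection{Continuous design spaces}
Let $\mathcal C\subset\Omega$ be a finite set such that $\sup_\Omega|f|\leq e^{\epsilon p/(2k)}\max_{\mathcal C}|f|$ for all $f\in V$; see \citet{CL} for such norming sets.
As a function of one design point $x$, the determinant has the form $a+\|\phi(x)R\|^2$ for some $a\geq0$ and some matrix $R$.
A norm is a supremum of linear forms, so $x$ can be moved into $\mathcal C$ at the price of a factor $e^{-\epsilon p/k}$.
After moving the $k$ points in turn, we see that Theorem~\ref{th:scheme}, applied to $\mathcal C$, gives an efficiency of at least $1-2\epsilon$ relative to the whole of $\Omega$.

For instance, let $V=\Pol_n$ and let $\Omega$ be a fixed finite union of convex bodies.
By Markov's inequality \citep{Wilhelmsen}, the points of $\Omega$ on a grid of mesh $c_\Omega\,\epsilon p/(kn^2)$ form a suitable $\mathcal C$, and their number is polynomial in $n$, $k$ and $1/\epsilon$.

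\subsection{A hardness result}
The result of \citet{DEFM} shows that the dependence on $d$ in Theorem~\ref{th:scheme} cannot be polynomial unless $\mathrm P=\mathrm{NP}$. The same is true of the dependence on $1/\epsilon$.

\begin{prop}\label{prop:hard}
Consider the model $V=w\Pol_n$ on a finite set $\Omega\subset\mathbb Q^2$, where $w$ takes nonzero rational values, and let $k=p$. Finding a design of efficiency at least $1-1/(1000p)$ is NP-hard.
\end{prop}
\begin{proof}
See Appendix~\ref{app:hard}. Points at very different scales select different triples of monomials, which lets us encode a planar tiling problem.
\end{proof}

\section{Conclusion}
For polynomial and spline models in a bounded number of factors, exact D-optimal design can be solved to any fixed accuracy in polynomial time, on any candidate set.
Exchanges of a bounded number of points, followed by pruning, already achieve this accuracy.
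Both facts follow from the locality of the Christoffel--Darboux kernel, which has a purely algebraic origin.

Our constants are far too large for direct use, and we make no claim about the performance of the scheme in practice.
It would be useful to know the true efficiency of $r$-stable designs for small $r$, and whether Theorem~\ref{th:exchange} holds for $k=p$ without pruning.
We also leave A-optimality open.
That criterion can be dominated by a few directions, which an averaged bound such as Theorem~\ref{th:local} does not control.

\appendix

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
(i) For $S\subset\R^d$, let $h_S(j)=\dim\Pol_j|_S$. We use the classical Macaulay-type inequality
\begin{equation}\label{eq:hilbert}
h_S(j+1)\leq\Big(1+\frac{d}{j+1}\Big)h_S(j).
\end{equation}
To prove it, put the graded lexicographic order on monomials. Call an exponent $\alpha$ standard if $x^\alpha$ is not, on $S$, a linear combination of smaller monomials.
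There are $h_S(j)$ standard exponents of degree at most $j$, and decreasing a coordinate of a standard exponent leaves it standard.
Consider the triples $(\alpha,i,t)$ with $\alpha$ standard of degree $j+1$ and $1\leq t\leq\alpha_i$.
There are $(j+1)(h_S(j+1)-h_S(j))$ of them.
The map $(\alpha,i,t)\mapsto(\alpha-te_i,i)$ is injective and takes at most $d\,h_S(j)$ values, which gives \eqref{eq:hilbert}.

Now let $U=\Pol_m|_\Omega$ with $m=\lfloor\theta(n+1)/d\rfloor$. By \eqref{eq:hilbert},
\[
\dim(UV)=h_\Omega(n+m)\leq\Big(1+\frac d{n+1}\Big)^mp\leq e^\theta p.
\]
The second condition in \eqref{eq:growth} is trivial if $m\geq n$. Otherwise, since $1+d/(j+1)\leq((j+2)/(j+1))^d$,
\[
h_S(n)\leq\Big(\frac{n+1}{m+1}\Big)^dh_S(m)\leq(d/\theta)^dh_S(m).
\]

(ii) Let $\theta'=\theta/d$. For each factor $V_i$, we find a space $U_i$ containing the constants such that $\dim(U_iV_i)\leq(1+\theta')\dim V_i$, and such that $V_i\subset\sum_jg_jU_i$ for at most $3\ell/\theta'$ functions $g_j$.
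The tensor product $U$ of the $U_i$ then satisfies $\dim(UV)\leq e^\theta p$. Moreover, $V$ is contained in a sum of at most $(3\ell d/\theta)^d$ spaces of the form $gU$, which gives \eqref{eq:growth}.

For polynomials of degree at most $n$, let $U_i$ be the polynomials of degree at most $m=\lfloor\theta'(n+1)\rfloor$, and $g_j=x^{j(m+1)}$. We need $\lceil(n+1)/(m+1)\rceil\leq2/\theta'$ such functions.

For splines with $q$ knots, cut the line at every $b$-th knot, where $b=\lceil\ell/\theta'\rceil$, and let $U_i$ be spanned by the indicators of the pieces.
Each cut removes at most $\ell$ smoothness conditions, so the dimension grows by at most $\ell q/b\leq\theta'\dim V_i$.
On each piece, $V_i$ has dimension at most $b+\ell\leq3\ell/\theta'$.
Choose a basis on each piece, and let $g_j$ agree on every piece with the $j$-th basis function, or with $0$ if there is none. \qed

\section{Proof of Theorem~\ref{th:local}}\label{app:local}
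Let $\psi_1,\dots,\psi_p$ be an orthonormal basis of $V$ in $L^2(\nu)$, so that $K(x,y)=\sum_a\psi_a(x)\psi_a(y)$.
For a Borel set $S$, the matrix $(\int_S\psi_a\psi_b\,\der\nu)$ has trace $\mu(S)$, eigenvalues in $[0,1]$, and rank at most $\dim V|_S$. Hence
\begin{equation}\label{eq:mass}
\mu(S)\leq\dim V|_S.
\end{equation}

\begin{lem}\label{lem:embed}
Let $\theta\in(0,1]$ and $\kappa=(C/\theta)^d$. There is a Borel map $F$ from $\Omega$ to the unit sphere of some $\R^q$ such that
\begin{align}
\int\langle e,F(x)\rangle^2\,\der\mu(x)&\leq2\kappa\quad\text{for every unit vector }e,\label{eq:spread}\\
\int\big(1-\langle F(x),F(y)\rangle^2\big)\,\der\chi(x,y)&\leq\theta p.\label{eq:smooth}
\end{align}
\end{lem}
\begin{proof}
Take $U$ from Definition~\ref{def:growth}, and let $u(x)\in\R^q$ list the values of a basis of $U$.
Since $U$ contains the constants, $u$ does not vanish, and we set $\hat u=u/\|u\|$.
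If $E$ is a subspace of $\R^q$ and $S=\{\hat u\in E\}$, then $\dim U|_S\leq\dim E$.
By \eqref{eq:growth} and \eqref{eq:mass}, $\mu(\hat u\in E)\leq\kappa\dim E$.
It follows that, for some $\zeta\in(0,1]$,
\begin{equation}\label{eq:tube}
\mu\big(\mathrm{dist}(\hat u,E)<\zeta\big)\leq\tfrac32\kappa\dim E\quad\text{for all subspaces }E.
\end{equation}
Indeed, otherwise there are nonzero subspaces $E_m$ violating \eqref{eq:tube} with $\zeta=1/m$.
Along a subsequence, they have the same dimension and converge to some $E$.
The reverse Fatou lemma then gives $\mu(\hat u\in E)\geq\frac32\kappa\dim E$, a contradiction.

On the symmetric matrices $Q\succeq I_q$, consider the continuous function
\[
H(Q)=2\kappa\log\det Q+\int\log(\hat u^TQ^{-1}\hat u)\,\der\mu.
\]
For $t\geq0$, let $E_t$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $e^t$.
If $\mathrm{dist}(\hat u,E_t)\geq\zeta$, then $\hat u^TQ^{-1}\hat u\geq\zeta^2e^{-t}$. By \eqref{eq:tube},
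\[
\int\log\frac{\zeta^2}{\hat u^TQ^{-1}\hat u}\,\der\mu\leq\int_0^\infty\mu\Big(\log\frac{\zeta^2}{\hat u^TQ^{-1}\hat u}>t\Big)\der t\leq\frac32\kappa\int_0^\infty\dim E_t\,\der t=\frac32\kappa\log\det Q.
\]
Thus $H(Q)\geq\frac\kappa2\log\det Q+2p\log\zeta$, and $H$ attains its minimum at some $Q$.
Set $F=Q^{-1/2}u/\|Q^{-1/2}u\|$. Comparing $Q$ with $Q^{1/2}(I_q+tee^T)Q^{1/2}$, for $t>0$, gives
\[
0\leq2\kappa\log(1+t)+\int\log\Big(1-\frac t{1+t}\langle e,F\rangle^2\Big)\der\mu\leq2\kappa t-\frac t{1+t}\int\langle e,F\rangle^2\,\der\mu.
\]
Dividing by $t$ and letting $t\to0$ proves \eqref{eq:spread}.

Finally, let $\Gamma$ be the Gram matrix in $L^2(\nu)$ of the $pq$ functions $\psi_aF_b$.
They all belong to $\|Q^{-1/2}u\|^{-1}\,UV$, so $\Gamma$ has rank at most $e^\theta p$.
Also, $\tr\,\Gamma=p$. By the Cauchy--Schwarz inequality,
\[
\int\langle F(x),F(y)\rangle^2\,\der\chi(x,y)=\tr(\Gamma^2)\geq\frac{(\tr\,\Gamma)^2}{\mathrm{rank}\,\Gamma}\geq e^{-\theta}p\geq(1-\theta)p,
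\]
which is \eqref{eq:smooth}.
\end{proof}

We now build the partition. Let $\theta_m=4^{-m}(\eta/(20d))^2$ and $\kappa_m=(C/\theta_m)^d=4^{dm}\kappa_0$, so that $s(\eta)=16\kappa_0/\eta$.
Fix $m_\star\geq 1$ with $\kappa_{m_\star}\geq p$.
For each scale $0\leq m<m_\star$, let $F_m$ be given by Lemma~\ref{lem:embed} with $\theta=\theta_m$.
At each scale, draw $5d$ pairs $(g,g')$ of standard Gaussian vectors, all independent.
Each pair labels the point $x$ with
\[
\mathrm{sign}\langle g,F_m(x)\rangle\cdot\mathrm{sign}\langle g',F_m(x)\rangle,
\]
where $\mathrm{sign}\,0=1$. Two points belong to the same cell if all their labels agree.

Let $\alpha_m(x,y)\in[0,\pi/2]$ be the angle between the lines spanned by $F_m(x)$ and $F_m(y)$.
A label of scale $m$ separates $x$ from $y$ with probability $2\frac{\alpha_m}\pi(1-\frac{\alpha_m}\pi)$.
This is at most $\sin\alpha_m$, and it is at least $3/8$ when $\cos^2\alpha_m\leq1/2$.
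By \eqref{eq:smooth} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:expcut}
\E\,\chi(x\not\sim y)\leq5d\sum_m\int\sin\alpha_m\,\der\chi\leq5d\,p\sum_m\sqrt{\theta_m}\leq\frac{\eta p}2.
\end{equation}

Next, fix $x$. Let $m(y)$ be the first scale at which $\cos^2\alpha_m(x,y)>1/2$, with $m(y)=m_\star$ if there is none.
We have $\mu(\{y:m(y)=m\})\leq4\kappa_m$, by \eqref{eq:spread} if $m<m_\star$, and by the choice of $m_\star$ otherwise.
A point with $m(y)=m$ shares the cell of $x$ with probability at most $(5/8)^{5dm}\leq8^{-dm}$. Therefore
\[
\E\,\mu(\text{cell of }x)\leq\sum_{m\geq0}4\kappa_0\,4^{dm}8^{-dm}\leq8\kappa_0.
\]
Call a cell heavy if its $\mu$-mass exceeds $s(\eta)$.
By Markov's inequality, $x$ lies in a heavy cell with probability at most $\eta/2$.
The heavy cells thus have expected total mass at most $\eta p/2$.
Together with \eqref{eq:expcut}, this gives an outcome for which $\chi(x\not\sim y)$ and the mass of the heavy cells add up to at most $\eta p$.

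By \eqref{eq:mass}, the atoms of $\mu$ have mass at most $1$, so each heavy cell can be split into finitely many Borel sets of mass at most $s(\eta)$.
The first marginal of $\chi$ is $\mu$, so this increases $\chi(x\not\sim y)$ by at most the mass of the heavy cells. \qed

\section{Proof of Theorem~\ref{th:exchange}}\label{app:exchange}
Set
\[
\delta=\epsilon^2/8,\qquad\eta=\epsilon\delta^3/4,\qquad r=r(\epsilon)=\big\lceil8s(\eta)/(\epsilon\eta^2)\big\rceil.
\]
Let $X$ be $r$-stable and let $Y$ be any design with $k$ points.
Write $A=\Lambda+M(X)$ and $B=\Lambda+M(Y)$, where we may assume that $B$ is nonsingular.
It suffices to prove that $\log\det B-\log\det A\leq\epsilon p$.

\paragraph{Single exchanges.}
Let $y\in\Omega$, $\ell(y)=\phi(y)A^{-1}\phi(y)^T$ and $p_X=\tr(A^{-1}M(X))$.
Adding $y$ to $X$ multiplies the determinant by $1+\ell(y)$.
The leverages of the resulting $k+1$ points sum to some $p'\leq\min(p,p_X+\ell(y))$.
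Pruning one point and using stability gives $(1+\ell(y))(1-p'/(k+1))\leq1$, whence $(k+1-p)\ell(y)\leq p'$. It follows that
\begin{equation}\label{eq:lev}
\ell(y)\leq\rho\qquad\text{and}\qquad k\ell(y)-p_X\leq p\,\ell(y)\leq p\rho.
\end{equation}
By concavity, $\log\det B-\log\det A\leq\sum_{y\in Y}\ell(y)-p_X\leq p\rho$.
This settles the case $k\geq2p/\epsilon$, where $\rho\leq\epsilon$. We now assume that $k\leq2p/\epsilon$.

\paragraph{Balanced pieces.}
Let $N_0=\Lambda+\delta M(X)\succeq\delta A$ and $N=N_0+\delta^2M(Y)$.
Then $N=G_\nu$, where $\nu$ consists of $\lambda$, the points of $X$ with weight $\delta$, and the points of $Y$ with weight $\delta^2$.
Apply Corollary~\ref{cor:discrete}, with $J$ indexing the $2k$ points of $X$ and $Y$.
Each cell contains at most $b=4s(\eta)/(\epsilon\eta)$ of them.
By symmetry of $K$, the sum of $K_{xy}^2$ over $X\times Y$ is at most $p/2$, and pairs lying in different cells contribute at most $\frac32\eta p$ to it.

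The imbalance of a cell is its number of points from $X$ minus its number of points from $Y$. Imbalances sum to zero.
We can thus order the cells so that the partial sums stay in $[-b,b]$, by always choosing a cell whose imbalance has the sign opposite to the current sum, when that sum is nonzero.
Following this order, number the points of $X$ from $1$ to $k$, and likewise those of $Y$.
Two points in the same cell receive numbers that differ by at most $2b$.
Now cut $\{1,\dots,k\}$ every $r$ steps, with a uniformly random offset.
Two such points are separated with probability at most $2b/r\leq\eta$.
For some offset, we obtain partitions $X=\bigcup_cX_c$ and $Y=\bigcup_cY_c$ with $|X_c|=|Y_c|\leq r$, for which the separated pairs contribute at most $2\eta p$.
With $Q_c=M(Y_c)$ and $R_c=M(X\setminus X_c)$, this reads
\begin{equation}\label{eq:cross}
\delta^3\sum_c\tr(N^{-1}Q_cN^{-1}R_c)\leq2\eta p.
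\end{equation}

\paragraph{Each swap gains little.}
Let $P_c=(1-\delta)M(X_c)$ and $g_c=\log\det(A-P_c+Q_c)-\log\det A$.
Let $S$ contain each point of $X_c$ independently with probability $\delta$.
The design $Z=(X\setminus X_c)\cup S\cup Y_c$ has $k+|S|$ points, and after pruning it differs from $X$ in at most $r$ points.
By \eqref{eq:prune} and stability, $\det(\Lambda+M(Z))\leq(1+\rho)^{|S|}\det A$.
The determinant is affine in each weight, so taking expectations gives $\det(A-P_c+Q_c)\leq(1+\delta\rho)^{|X_c|}\det A$. Hence
\begin{equation}\label{eq:upper}
\sum_cg_c\leq\delta\rho k.
\end{equation}

\paragraph{The gains add up.}
For $Q\succeq0$ and $T\succ0$, let
\[
f(Q\mid T)=\log\det(T+Q)-\log\det T=\log\det(I+Q^{1/2}T^{-1}Q^{1/2}).
\]
This is nonincreasing in $T$ for the Loewner order. Moreover, for $R\succeq0$,
\begin{equation}\label{eq:inter}
f(Q\mid T+R)\geq f(Q\mid T)-\tr(T^{-1}QT^{-1}R).
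\end{equation}
Indeed, $T^{-1}\preceq(T+R)^{-1}+T^{-1}RT^{-1}$, and $\log\det(D+D')\leq\log\det D+\tr\,D'$ whenever $D\succeq I$ and $D'\succeq0$.

We have $g_c=f(Q_c\mid A-P_c)-f(P_c\mid A-P_c)$. Since $A=N_0+\sum_cP_c$, monotonicity and telescoping give
\[
\sum_cf(P_c\mid A-P_c)\leq\sum_cf\Big(P_c\;\Big|\;N_0+\sum_{c'<c}P_{c'}\Big)=\log\det A-\log\det N_0.
\]
In the same way, $\sum_cf(Q_c\mid N)\geq f(M(Y)\mid N)\geq\log\det B-\log\det N$.
Since $A-P_c\preceq N+R_c$, it follows from \eqref{eq:inter} and \eqref{eq:cross} that
\[
\sum_cf(Q_c\mid A-P_c)\geq\log\det B-\log\det N-2\eta p/\delta^3.
\]
Finally, $\log\det N-\log\det N_0\leq\delta^2\,\tr(N_0^{-1}M(Y))\leq\delta\rho k$ by \eqref{eq:lev}.
Combining these bounds with \eqref{eq:upper},
\[
\log\det B-\log\det A\leq2\delta\rho k+2\eta p/\delta^3.
\]
As $k-p+1\geq\epsilon p$, we have $\rho k/p=k/(k-p+1)\leq2/\epsilon$. Each term on the right is therefore at most $\epsilon p/2$. \qed

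\section{Proof of Theorem~\ref{th:scheme}}\label{app:scheme}
We may assume that $1/\epsilon$ is an integer.
If $k>p/\epsilon$, solve the convex relaxation up to a factor $1-1/k$ in efficiency, and round the solution deterministically with the guarantee \eqref{eq:known}; see \citet{SX} or \citet[Theorem 1.2]{LWZ}.
This takes polynomial time and gives an efficiency of at least $1-p/k$.
We thus assume that $k\leq p/\epsilon$, and set
\[
\tau=\epsilon/6,\qquad\gamma=\epsilon^3/168,\qquad b=\lceil2s(\eta)/\eta\rceil,
\]
where $\eta\leq1$ is the largest power of $1/2$ such that
\begin{equation}\label{eq:eta}
10\,\eta\,(1+\log b)\leq\gamma^4.
\end{equation}
Since $\log b=O(d\log(2Cd/\eta))$, we have $1/\eta\leq(2Cd/\epsilon)^{O(1)}$ and $b\leq(2Cd/\epsilon)^{O(d)}$.
All computations below are exact rational computations. Logarithms of determinants are compared by comparing determinants.

\subsection*{Step 1: the reference design}
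Start from a nonsingular design $X_0$ with $2p$ points, and write $M_0=M(X_0)$.
While some $y$ has $\phi(y)M_0^{-1}\phi(y)^T>2$, add $y$ and prune one point.
Each iteration multiplies $\det M_0$ by at least $3(1-p/(2p+1))>3/2$.
The determinants of nonsingular designs of this size lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$.
After polynomially many iterations, therefore,
\begin{equation}\label{eq:ref}
\phi(y)M_0^{-1}\phi(y)^T\leq2\quad\text{for all }y\in\Omega.
\end{equation}
For a design $Z$, and a matrix $W$ with singular values $\sigma_i$, define
\[
\Phi(Z)=\log\frac{\det(\tau^2M_0+M(Z))}{\det(\tau^2M_0)},\qquad\Psi(W)=\log\det(I+\tau^{-2}WW^T)=\sum_i\log(1+\sigma_i^2/\tau^2).
\]
The function $\sigma\mapsto\log(1+\sigma^2/\tau^2)$ is $1/\tau$-Lipschitz.
By the inequality of \citet{Mirsky}, the $\ell^1$ distance between the ordered singular values of two matrices is at most the nuclear norm $\|\cdot\|_*$ of their difference. Hence
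\begin{equation}\label{eq:lip}
|\Psi(W)-\Psi(W')|\leq\|W-W'\|_*/\tau.
\end{equation}
Recall that $\|W\|_*$ is at most the sum of the norms of the columns of $W$, and at most $\sqrt{\mathrm{rank}\,W}\,\|W\|_F$.

\subsection*{Step 2: a list of decompositions}
For a probability measure $\xi$ on $\Omega$, let
\[
N=M_0+\gamma p\,G_\xi,\qquad v_y=\phi(X_0)N^{-1}\phi(y)^T\in\R^{2p},
\]
and let $v_Z$ be the matrix with columns $v_z$, $z\in Z$. For all $y$ and $Z$,
\begin{equation}\label{eq:chart}
\|v_y\|^2\leq2\qquad\text{and}\qquad\Phi(Z)-4\gamma p\leq\Psi(v_Z)\leq\Phi(Z).
\end{equation}
To check this, choose a basis of $V$ in which $M_0=I$, which changes neither $v_y$ nor $\Phi$.
Then $N\succeq I$ and $v_Z^Tv_Z=\phi(Z)N^{-2}\phi(Z)^T\preceq\phi(Z)\phi(Z)^T$, which gives the two upper bounds.
For the lower bound, write $\Psi(v_Z)=\log\det(N^2+\tau^{-2}M(Z))-2\log\det N$.
Here $N^2\succeq I$, and $\log\det N\leq\tr(N-I)\leq2\gamma p$ by \eqref{eq:ref}.

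A \emph{decomposition} is a pair $(\xi,\mathcal B)$, where $\mathcal B$ is a partition of $\{1,\dots,2p\}$ into blocks of size at most $b$. Let
\[
e_y(\mathcal B)=\min_{B\in\mathcal B}\sum_{i\notin B}v_y(i)^2.
\]
We call $y$ \emph{bad} if $e_y(\mathcal B)>\gamma^2$, and \emph{good} otherwise.

\begin{lem}\label{lem:find}
Given a rational $\xi$, one can compute $\mathcal B$ such that the bad points have $\xi$-mass at most $\gamma$, in time $(b/\eta)^{O(b)}$ times a polynomial in the size of the data.
\end{lem}
\begin{proof}
Apply Corollary~\ref{cor:discrete} to the points of $X_0$ with weight $1$ and the points $y\in\Omega$ with weight $\gamma p\,\xi_y$, with $J$ indexing $X_0$.
Then $K_{iy}^2=\gamma p\,\xi_yv_y(i)^2$.
The partition $\mathcal B_0$ induced on $X_0$ has blocks of size at most $b$, and
\begin{equation}\label{eq:promise}
\gamma p\sum_y\xi_ye_y(\mathcal B_0)\leq\tfrac32\eta p.
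\end{equation}
It remains to find a partition that is almost as good. Define
\[
a_{ij}=\gamma p\sum_{y:\,v_y\neq0}\xi_y\frac{v_y(i)^2v_y(j)^2}{\|v_y\|^2},\qquad\partial B=\sum_{i\in B,\,j\notin B}a_{ij},\qquad\cut(\mathcal B)=\sum_{B\in\mathcal B}\partial B.
\]
Let $\pi_B$ be the fraction of $\|v_y\|^2$ carried by the block $B$.
The point $y$ contributes $\gamma p\,\xi_y\|v_y\|^2(1-\sum_B\pi_B^2)$ to the cut, while $e_y(\mathcal B)=\|v_y\|^2(1-\max_B\pi_B)$.
Since $1-\max_B\pi_B\leq1-\sum_B\pi_B^2\leq2(1-\max_B\pi_B)$, every partition satisfies
\begin{equation}\label{eq:equiv}
\gamma p\sum_y\xi_ye_y(\mathcal B)\leq\cut(\mathcal B)\leq2\gamma p\sum_y\xi_ye_y(\mathcal B).
\end{equation}
In particular, $\cut(\mathcal B_0)\leq3\eta p$ by \eqref{eq:promise}.

Join $i\neq j$ by an edge if $a_{ij}\geq\eta/b$.
Since $\sum_ja_{ij}=\sum_yK_{iy}^2\leq1$, this graph has degrees at most $b/\eta$.
Splitting the blocks of $\mathcal B_0$ into connected components adds at most $2p\cdot b\cdot\eta/b=2\eta p$ to the cut.
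Thus $\{1,\dots,2p\}$ has a cover by connected sets $B$ of size at most $b$, of total cost $\sum\partial B\leq5\eta p$.

A connected set of size at most $b$ is the range of a walk with fewer than $2b$ steps.
There are thus at most $2p(1+b/\eta)^{2b}$ such sets, and we list them all.
When sets have size at most $b$, the greedy algorithm for weighted set cover is within a factor $1+\log b$ of the optimum \citep{Chvatal}.
It therefore returns a cover of cost at most $5\eta p(1+\log b)$.
Assign each index to the first set of this cover that contains it, and call $\mathcal B$ the resulting partition.
If two indices are separated, the earlier of their two sets contains exactly one of them.
Hence $\cut(\mathcal B)\leq10\eta p(1+\log b)\leq\gamma^4p$ by \eqref{eq:eta}.
Now \eqref{eq:equiv} gives $\sum_y\xi_ye_y(\mathcal B)\leq\gamma^3$, and Markov's inequality concludes.
\end{proof}

We run Lemma~\ref{lem:find} for $T=\gamma^{-1}\lceil\log_2(2|\Omega|)\rceil$ rounds.
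In each round, $\xi_y$ is proportional to $2^{n_y}$, where $n_y$ counts the earlier rounds in which $y$ was bad.
A round multiplies $\sum_y2^{n_y}$ by at most $1+\gamma$.
At the end, every $y$ thus satisfies $n_y\leq\log_2|\Omega|+T\log_2(1+\gamma)\leq3\gamma T$.
Fix an optimal design $Y$. Averaging over rounds, we see that
\begin{equation}\label{eq:goodround}
\text{in some round, at most $3\gamma k$ points of $Y$ are bad.}
\end{equation}

\subsection*{Step 3: solving the blocks}
Consider any one of the $T$ decompositions.
Attach each good point $y$ to a block achieving the minimum in $e_y(\mathcal B)$.
Obtain $\hat v_y$ from $v_y$ by setting the entries outside that block to zero, and rounding the others toward zero to multiples of $\gamma/b$.
Then $\|v_y-\hat v_y\|\leq2\gamma$ and $\|\hat v_y\|^2\leq2$.
For each block, the vectors $\hat v_y$ take at most $(1+3b/\gamma)^b$ values.

Call a design \emph{admissible} if it has at most $k$ points, all good, with at most $b/\gamma^2$ of them attached to each block.
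The matrix $\hat v_Z\hat v_Z^T$ is block diagonal, so $\Psi(\hat v_Z)$ is a sum over blocks.
For each block and each number of points, we find the best choice by enumerating at most $(1+3b/\gamma)^{b^2/\gamma^2}$ possibilities.
Dynamic programming over the blocks, with the number of points used as the state, then finds an admissible $Z$ maximizing $\Psi(\hat v_Z)$.
This enumeration accounts for the running time in the theorem.

Now take the round given by \eqref{eq:goodround}. We modify $v_Y$ in three stages.
\begin{itemize}
\item Set the bad columns to zero. The change has nuclear norm at most $3\sqrt2\,\gamma k$.
\item Replace each remaining $v_y$ by $\hat v_y$. The change has nuclear norm at most $2\gamma k$.
\item Set to zero the columns attached to blocks holding more than $b/\gamma^2$ points. There are at most $\gamma^2k/b$ such blocks. The change has rank at most $\gamma^2k$ and Frobenius norm at most $\sqrt{2k}$, hence nuclear norm at most $\sqrt2\,\gamma k$.
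\end{itemize}
Up to zero columns, the result is $\hat v_{Y'}$ for an admissible $Y'$.
By \eqref{eq:lip}, $\Psi(\hat v_{Y'})\geq\Psi(v_Y)-8\gamma k/\tau$. Using \eqref{eq:chart} and \eqref{eq:lip} again,
\[
\Phi(Z)\geq\Psi(v_Z)\geq\Psi(\hat v_Z)-\frac{2\gamma k}\tau\geq\Psi(v_Y)-\frac{10\gamma k}\tau\geq\Phi(Y)-\frac{14\gamma k}\tau\geq\Phi(Y)-\frac{\epsilon p}2.
\]
The algorithm keeps the design with the largest $\Phi$ over all rounds, and pads it arbitrarily to $k$ points. The resulting $Z$ satisfies
\begin{equation}\label{eq:regopt}
\det(\tau^2M_0+M(Z))\geq e^{-\epsilon p/2}\det M(Y).
\end{equation}

\subsection*{Step 4: removing the prior}
Let $S$ contain each point of $X_0$ independently with probability $\tau$, and let $a=1-\tau+\tau^2\in[1-\tau,1]$.
Since the determinant is affine in each weight,
\[
\E\big[\tau^{|S|}\det M(Z\cup S)\big]=a^{2p}\det\big(M(Z)+\tau^2a^{-1}M_0\big)\geq(1-\tau)^{2p}\det(M(Z)+\tau^2M_0).
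\]
After conditioning on the presence or absence of some points, the expectation is still given by a single determinant.
Deciding on the points one at a time, we thus find in polynomial time a set $S$ for which $\tau^{|S|}\det M(Z\cup S)$ is at least its expectation.

Let $j=|S|$, and prune $Z\cup S$ down to a design $X$ with $k$ points.
We have $\binom{p+j}j\tau^j(1-\tau)^p\leq1$, this being a binomial probability. By \eqref{eq:prune} and \eqref{eq:regopt},
\[
\det M(X)\geq(1-\tau)^p\tau^j\det M(Z\cup S)\geq(1-\tau)^{3p}e^{-\epsilon p/2}\det M(Y).
\]
Therefore $\Deff(X)\geq(1-\epsilon/2)e^{-\epsilon/2}\geq1-\epsilon$. \qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
Let $\Delta=\{\alpha\in\mathbb N^2:\alpha_1+\alpha_2\leq n\}$ and $p=|\Delta|$.
A \emph{tile} is a nonempty subset of a triangle $T_a=\{a,a+e_1,a+e_2\}\subset\Delta$.

\paragraph{From matchings to tilings.}
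Three-dimensional matching asks whether a given family of triples contains a partition of the ground set.
It remains NP-hard when each element lies in two or three triples and the incidence graph of elements and triples is planar \citep{DF}.
Such a graph can be drawn without crossings along the edges of a square grid of polynomial size, in polynomial time \citep{Valiant}.
Magnify the drawing by a large constant and place it in $\Delta$, with $n$ polynomial.
Replace each triple by a triangle $T_a$, rerouting its three paths locally so that they leave from distinct corners.
Give each path an even number of edges, if necessary by replacing one edge in a straight stretch with the other two sides of the triangle $T_{a'}$ containing it.

Take as tiles the triangles of the triples, the edges of the paths, and the singletons of unused points.
Two of these tiles share at most one point.
In a partition of $\Delta$, the edges of a path are used alternately, so a path covers its element exactly when the triangle at its other end is used.
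Hence the family contains a partition of $\Delta$ if and only if the matching instance has a solution.

\paragraph{From tilings to determinants.}
To each tile, attach vectors of $\R^\Delta$ supported on it. According to its size, these are the rows of
\[
(1),\qquad\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix},\qquad\text{or}\qquad\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}.
\]
A partition of $\Delta$ provides an orthonormal basis, whose determinant is $\pm1$.
If there is no partition, any $p$ distinct vectors include two that come from distinct overlapping tiles.
Their inner product is at least $1/9$ in absolute value, so the determinant is at most $\sqrt{80/81}$ in absolute value.
If every vector is moved by at most $10^{-3}/p$, determinants change by at most $e^{0.001}-1$.
The largest absolute determinant is then at least $0.998$ in the first case, and at most $0.995$ in the second.

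\paragraph{From vectors to design points.}
We use a degeneration in the style of Viro's patchworking. For $\beta\in\mathbb Z^2$, let
\[
\omega(\beta)=\tfrac12\big[\beta_1(\beta_1-1)+\beta_2(\beta_2-1)+(\beta_1+\beta_2)(\beta_1+\beta_2-1)\big].
\]
This is a nonnegative integer, which vanishes exactly on $\{0,e_1,e_2\}$.
For a small $t>0$, take the basis $\phi_\alpha(x)=w(x)\,t^{\omega(\alpha)}x^\alpha$, $\alpha\in\Delta$.

Consider one of our vectors, with entries $c_0,c_1,c_2$ at the points $a,a+e_1,a+e_2$ of a triangle containing its support.
After moving it by at most $10^{-4}/p$, we may assume that these entries are nonzero, and that the ratios $c_1/c_0$ differ between vectors assigned to the same triangle.
Write $\omega(\alpha-a)=\omega(\alpha)+l_0+l_1\alpha_1+l_2\alpha_2$, where the integers $l_i$ depend on $a$, and $(l_1,l_2)$ determines $a$.
Put in $\Omega$ the point
\[
x=\big(t^{l_1}c_1/c_0,\ t^{l_2}c_2/c_0\big),\qquad\text{with}\quad w(x)=t^{l_0}c_0(c_1/c_0)^{-a_1}(c_2/c_0)^{-a_2}.
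\]
Then
\[
\phi_\alpha(x)=c_0\,t^{\omega(\alpha-a)}(c_1/c_0)^{\alpha_1-a_1}(c_2/c_0)^{\alpha_2-a_2}.
\]
This equals $c_0,c_1,c_2$ on $T_a$, and carries a positive power of $t$ elsewhere.
For $t=2^{-m}$ with $m$ a large enough polynomial in $n$, the points are distinct, and each $\phi(x)$ is within $10^{-3}/p$ of the original vector.
All numbers have polynomial length.

If $\phi(\Omega)$ has rank less than $p$, the matching instance has no solution.
Otherwise, let $X$ have efficiency at least $1-10^{-3}/p$.
Then $|\det\phi(X)|$ is at least $0.999$ times its maximum, so it exceeds $0.995$ if and only if the matching instance has a solution. \qed

\end{document}
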